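\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{{\vec K}}
\newcommand{\Opt}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sketch}{\medskip\noindent\textit{Proof Sketch:} }

\title{Discretized MaxWeight for Multiresource Jobs:\\
Throughput-Optimality with Atomless Marginals and General Durations,
and Sharp Discretization Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multiresource job holds several resources while it runs, and in practice its requirements rarely coincide with those of another job. Yao, Kowalik and Grosof proposed rounding requirements up to a uniform grid and running MaxWeight on the resulting types. They proved that this family of policies is throughput-optimal when requirements have a Lipschitz density and durations are exponential and independent of them.

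We prove that the same preemptive family is throughput-optimal whenever each marginal of the requirement distribution is atomless. Durations need only have finite mean, and may depend on the requirements. When there are atoms, we determine exactly when some uniform grid works, and show that a suitable nonuniform grid stabilizes every stabilizable system. For bounded work densities we find the exact worst-case load added by rounding, on every uniform grid and in every dimension. At load $1-\varepsilon$, order $1/\varepsilon$ buckets per resource then suffice and can be necessary, where the earlier general bound was quadratic. Finally, fix the number of resources and a sufficiently large Lipschitz constant. With exponential durations, the shortest fixed list of service options that supports load $1-\varepsilon$ for all such densities, without Backfilling, has length $\exp(\Theta(\log^2(1/\varepsilon)))$.
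\end{abstract}

\noindent\textbf{Keywords:} multiresource jobs, MaxWeight, throughput-optimality, discretization, general durations

\section{Introduction}

A job in a computing cluster holds fixed amounts of several resources, such as cores and memory, for as long as it runs. In the multiresource-job (MRJ) queue, a scheduler repeatedly chooses a set of jobs that fit together on the server. If there are finitely many possible requirements, MaxWeight stabilizes the queue whenever any policy does \cite{TE,MSY}. If requirements are spread over a continuum, each job forms its own class, and class sizes no longer guide the scheduler.

Yao, Kowalik and Grosof \cite{YKG} address this with $\K$-discretized MaxWeight ($\K$-MW), which rounds requirements up to a uniform grid. Their main theorem says that some $\K$-MW policy is stable whenever any policy is. It assumes that the requirement vector has a Lipschitz density and that durations are independent $\mathrm{Exp}(1)$ variables.

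These assumptions exclude simple workloads. A uniform requirement on $(1/4,1/2]$ has a discontinuous density. If memory is a function of CPU, there is no joint density at all. Durations may be heavy-tailed, and large jobs may run longer than small ones. The theorem also leaves the cost of discretization unsettled. Its proof takes the number of buckets per resource to be quadratic in the inverse slack, and \cite{YKG} obtains polynomial-size sets of service options only for symmetric or decreasing densities. This leads to our question:
\begin{quote}
\emph{For which workloads is discretized MaxWeight throughput-optimal, and how many buckets and service options does it need?}
\end{quote}

We first remove the density and duration assumptions. The $\K$-MW family is throughput-optimal as soon as each single-resource requirement is atomless, for any joint law of requirement and duration with finite mean duration. The policy never observes or estimates durations. With atoms, uniform grids have exactly one obstruction: sets of jobs that fill a resource exactly using an irrational requirement. Nonuniform grids remove that obstruction.

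Next, for bounded work densities, we compute the worst-case load added by rounding. The uniform distribution is the worst case on every uniform grid. As a result, the number of buckets per resource need only be linear in the inverse slack, and we obtain the best constant.

Finally, we ask whether the short lists of service options in \cite{YKG} extend to all Lipschitz densities. They do not. For a fixed dimension and a fixed, sufficiently large Lipschitz constant, a list that supports load $1-\varepsilon$ for every such density needs $\exp(\Theta(\log^2(1/\varepsilon)))$ options, and that many suffice.

As in \cite{YKG}, our throughput-optimality results concern families of policies, so the grid may depend on the system. The remaining sections are:
\begin{itemize}
\item Section~\ref{sec:prior} compares our results with earlier work.
\item Section~\ref{sec:model} defines the queue, the policies and the load.
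\item Section~\ref{sec:main} states the four theorems.
\item Section~\ref{sec:proofs} proves them.
\item Section~\ref{sec:examples} works out three examples.
\end{itemize}

\section{Prior Work}\label{sec:prior}

We discuss stability results first, and then the packing results behind our quantitative bounds.

\subsection{Multiresource-Job Scheduling}

MaxWeight is due to Tassiulas and Ephremides \cite{TE}, and was applied to MRJ systems with finitely many classes in \cite{MSY}. Markovian Service Rate policies \cite{CGB} are a nonpreemptive alternative. Xie et al.\ \cite{XSRG} recently obtained heavy-traffic optimal mean response time for a class of generalized switches with known, bounded durations. Their model also has finitely many classes.

Two results are closest to ours. One is Theorem~1 of \cite{YKG}, described above. The other is Theorem~1 of Psychas and Ghaderi \cite{PG}. For one resource and any requirement distribution, they show that partitions adapted to the distribution approach the maximum throughput. They work with geometric durations and note that this can be relaxed. They also show that rounding up to a fixed partition cannot guarantee more than $2/3$ of the maximum throughput over all distributions. Table~\ref{tab:prior} compares these results with ours.

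\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
Result & Resources & Requirements & Durations & Discretization\\
\midrule
\cite[Thm.~1]{PG} & one & any & geometric & adapted\\
\cite[Thm.~1]{YKG} & any & Lipschitz density & exponential & uniform, $K=O(p_0^{-2})$\\
\cite[Thm.~4]{YKG} & one & decreasing density & exponential & uniform, $K=O(1/\varepsilon)$\\
\cite[Thm.~5]{YKG} & any & symmetric, Lipschitz & exponential & uniform, $K=O(1/\varepsilon)$\\
\midrule
Theorem~\ref{thm:atomless} & any & atomless marginals & finite mean & uniform, all large $K$\\
Theorem~\ref{thm:general}(a) & any & any & finite mean & adapted\\
Theorem~\ref{thm:loss} & any & bounded work density & finite mean & uniform, $K=O(1/\varepsilon)$\\
\bottomrule
\end{tabular}
\caption{Stability guarantees for discretized policies. The load is $1-\varepsilon$, and $p_0\le\varepsilon$ is the empty probability under a given stable policy. In the last three rows, durations may depend on requirements.}
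\label{tab:prior}
\end{table}

The bandwidth packing model \cite{CS,ST} is related, but there each job occupies exactly one time slot. Our treatment of general durations combines the usual quadratic Lyapunov function with the fluid-scale approach of Dai \cite{Dai}. We give the argument in full.

\subsection{Bin Packing and Small Sets of Service Options}

Our notion of load is a configuration linear program. Rhee and Talagrand \cite{RT} characterized the corresponding constant in static random vector packing for a large class of distributions. Bounding such constants by dual feasible functions goes back to Lueker \cite{Lueker}. Two of our dual constructions adapt familiar devices from that literature: treating sizes above and below $1/2$ differently, and pricing a large item by a knapsack problem on the space it leaves. See, for example, \cite{CCM}.

Vertices of integer hulls have logarithmic support, by the pigeonhole argument of Eisenbrand and Shmonin \cite{ES}. Quasi-polynomial upper bounds on their number appear in \cite{BJK} and, for the partition polytope, in \cite{Shlyk}. The counting step in Theorem~\ref{thm:lists}(a) is this known argument. The lower bound in Theorem~\ref{thm:lists}(b) does not follow from counting vertices: the list may use any grid, may lose an $\varepsilon$ fraction of the throughput, and need only handle densities with a fixed Lipschitz constant.

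\section{Model}\label{sec:model}

\subsection{Basic Notation}

We write $\N=\{0,1,\dots\}$, $\vec 1$ for the all-ones vector, $\preceq$ for the coordinatewise order, and $\vol$ for Lebesgue measure. An \emph{atom} of a real random variable is a value that it takes with positive probability. A finite list of vectors in $(0,1]^d$, with repetitions allowed, is \emph{feasible} if its sum is $\preceq\vec 1$.

\subsection{Multiresource-Job Queueing System with General Durations}

The server has one unit of each of $d$ resources. Jobs arrive as a Poisson process of rate $\lambda>0$. They carry i.i.d.\ copies of a pair $(V,D)$, where $V=(V_1,\dots,V_d)\in(0,1]^d$ is the requirement and $D>0$ is the duration. The joint law is arbitrary, except that we always assume $\E D<\infty$. Without this, no policy has a finite mean busy period.

At each time a policy serves a set of present jobs whose requirements are feasible. Each job in service is processed at rate $1$, and preemption loses no work. A policy must be measurable and cannot see future arrivals. It may use the history, independent randomness and the durations of the jobs present.

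A policy is \emph{stable} if, starting empty, the times at which the system returns to the empty state form a renewal process with finite mean. For a Markovian policy this is positive recurrence of the empty state, the definition in \cite{YKG}. Empty periods are $\mathrm{Exp}(\lambda)$, so a stable system is empty for a long-run fraction $p_0>0$ of the time. A family of policies is \emph{throughput-optimal} for a law of $(V,D)$ if, for every $\lambda$ at which some policy is stable, some member of the family is stable.

\begin{definition}[Work measure]
For Borel $A\subseteq(0,1]^d$, let $\nu(A)=\lambda\,\E[D\,\one\{V\in A\}]$. If $V$ has a density then so does $\nu$, and we call the latter the \emph{work density} $\phi$.
\end{definition}

If $V$ has density $f$ and $D\sim\mathrm{Exp}(1)$ is independent of $V$, then $\phi=\lambda f$.

\subsection{Discretization-Based Policies}

A \emph{grid} is a product $G=G_1\times\dots\times G_d$ of finite subsets of $(0,1]$, each containing $1$. The \emph{type} of a job is the least $g\in G$ with $V\preceq g$. The \emph{bucket} $I_g$ is the set of requirements of type $g$, and $r_g=\nu(I_g)$. The \emph{service options} form the finite set
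\[
\Opt_G=\Big\{M\in\N^G:\ \sum_{g\in G}M_g\,g\preceq\vec 1\Big\}.
\]

\begin{definition}[$G$-MW and $\K$-MW]
Let $q_g$ be the number of type-$g$ jobs present. The policy $G$-MW chooses $M\in\Opt_G$ to maximize $\ip{M}{q}$, breaking ties by any fixed function of $q$. It serves the $\min(M_g,q_g)$ oldest jobs of each type $g$. For a vector $\K$ of positive integers, $\K$-MW is $G$-MW on the \emph{uniform grid} $G_l=\{1/K_l,2/K_l,\dots,1\}$.
\end{definition}

This is the policy of \cite{YKG}. We have only fixed the order of service within a type, which is immaterial under their duration assumption.

\begin{definition}[Load]
The \emph{load on the grid $G$} is the common value of the dual linear programs
\begin{equation}\label{eq:lp}
\begin{aligned}
\rho_G&=\min\Big\{\sum_{M\in\Opt_G}\beta_M:\ \beta\succeq0,\ \sum_M\beta_MM\succeq r\Big\}\\
&=\max\big\{\ip{u}{r}:\ u\succeq0,\ \ip{u}{M}\le1\text{ for all }M\in\Opt_G\big\}.
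\end{aligned}
\end{equation}
We write $\rho_\K$ when the grid is uniform. The \emph{load} is $\rho=\inf_G\rho_G$, the infimum being over all grids.
\end{definition}

Both $\rho_G$ and $\rho$ are proportional to $\lambda$. Taking $u_g=g_1$ shows that $\rho\ge\lambda\E[DV_1]>0$. Theorem~\ref{thm:general} will show that $\rho<1$ is exactly the condition for some policy to be stable.

\subsection{Efficient Sets}

Following \cite{YKG}, we call a subset $E\subseteq\Opt_G$ an \emph{efficient set}. \emph{MaxWeight over $E$} restricts the maximization to $E$. Our lower bound covers a wider class of policies. Regard an option $M$ as a list of \emph{slots}, with $M_g$ slots of size $g$. A set of jobs \emph{fits} $M$ if the jobs can be placed in distinct slots, each in a slot that dominates its requirement. A policy is \emph{confined to $E$} if every set it serves fits some $M\in E$.

\section{Main Results}\label{sec:main}

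Our first theorem strengthens Theorem~1 of \cite{YKG}. It needs no density, and durations may be non-exponential and dependent on requirements.

\begin{theorem}[Throughput-optimality of $\K$-MW]\label{thm:atomless}
Let $(V,D)$ have any joint law such that $\E D<\infty$ and each of $V_1,\dots,V_d$ is atomless. If some policy is stable, then $\K$-MW is stable for every $\K$ with $\min_lK_l$ sufficiently large. Moreover, for every $\lambda$, $\rho_\K\to\rho$ as $\min_lK_l\to\infty$.
\end{theorem}

We prove this in Section~\ref{ssec:thm12}.

\sketch The proof in \cite{YKG} rounds the sets served by a stable policy down, and uses smoothness to compare neighboring buckets. We round them up. With atomless marginals, almost surely no finite set of arriving jobs fills a resource exactly. Each served set therefore stays feasible on all sufficiently fine grids. Sets that become infeasible on a given grid can be served one job at a time, at a cost that vanishes by dominated convergence. A pathwise estimate then shows that $\rho_\K<1$ implies stability. \hfill$\square$

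\medskip
With atoms, exact fits do occur. Call a feasible set of jobs \emph{rigid} if, for some resource, its requirements sum to exactly $1$ and at least one of them is irrational.

\begin{theorem}[Arbitrary requirement distributions]\label{thm:general}
Let $(V,D)$ have any joint law with $\E D<\infty$.
\begin{enumerate}
\item[(a)] Some policy is stable if and only if $\rho<1$, and $G$-MW is stable if and only if $\rho_G<1$. Hence the family of $G$-MW policies over all grids is throughput-optimal.
\item[(b)] $\K$-MW is stable for some $\K$ if and only if some stable policy almost surely never serves a rigid set. In particular, the $\K$-MW family is throughput-optimal if, for each $l$, every finite list of atoms of $V_l$ that sums to $1$ consists of rational numbers.
\end{enumerate}
\end{theorem}

This is also proved in Section~\ref{ssec:thm12}. Section~\ref{sec:examples} gives a system that can be stabilized, but not by any $\K$-MW policy.

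We next determine how fine the grid must be. Put
\[
\theta_\K=1-\prod_{l=1}^d\Big(1-\frac1{K_l}\Big)\le\sum_{l=1}^d\frac1{K_l}.
\]

\begin{theorem}[The load added by rounding]\label{thm:loss}
Suppose that $V$ has a density and $\E D<\infty$. For every $\K$,
\begin{equation}\label{eq:loss}
0\le\rho_\K-\rho\le\sup\{\nu(A):\ \vol(A)=\theta_\K/2\}.
\end{equation}
If the work density satisfies $\phi\le L$, then $\rho_\K-\rho\le L\theta_\K/2$, and equality holds for every $\K$ when $\phi\equiv L$. Consequently, if $\phi\le L$ and $\rho<1$, then $\K$-MW with $\K=K\vec 1$ is stable whenever
\[
K>\frac{dL}{2(1-\rho)}.
\]
\end{theorem}

We prove this in Section~\ref{ssec:loss}.

\sketch We turn an optimal dual solution on the grid into a lower bound on $\rho$. A feasible set contains at most one job with $v_1>1/2$. Rounding that job up and all others down preserves feasibility. The resulting loss in the dual objective telescopes along the diagonals of the grid, and pairing complementary types bounds the remaining terms. \hfill$\square$

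\medskip
The proof of \cite[Theorem~1]{YKG} uses $K$ of order $p_0^{-2}$, where $p_0$ is the empty probability of a stable policy. We show below that $p_0\le1-\rho$, so any $K>dL/(2p_0)$ suffices. Since $\theta_{K\vec 1}\sim d/K$, the equality case shows that the constant $d/2$ cannot be reduced. For unbounded densities, \eqref{eq:loss} and H\"older's inequality give $\rho_{K\vec 1}-\rho\le\|\phi\|_p\,(d/(2K))^{1-1/p}$ for $1<p<\infty$.

Our last theorem concerns the number of service options, in the setting of \cite[Theorem~1]{YKG}. Let $\mathcal P(d,C,\varepsilon)$ be the class of $d$-resource systems in which $V$ has a $C$-Lipschitz density on $(0,1]^d$, $D\sim\mathrm{Exp}(1)$ is independent of $V$, and $\rho\le1-\varepsilon$.

\begin{theorem}[Size of universal efficient sets]\label{thm:lists}
For each $d$ there is a constant $C^*(d)$ with the following property. For each $C\ge C^*(d)$ there are $c,c'>0$ such that, for all sufficiently small $\varepsilon$:
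\begin{enumerate}
\item[(a)] There is an efficient set $E$ on a uniform grid, with $|E|\le\exp(c'\log^2(1/\varepsilon))$, such that MaxWeight over $E$ stabilizes every system in $\mathcal P(d,C,\varepsilon)$.
\item[(b)] For every grid and every efficient set $E$ on it with $|E|\le\exp(c\log^2(1/\varepsilon))$, some system in $\mathcal P(d,C,\varepsilon)$ is unstable under every policy confined to $E$.
\end{enumerate}
\end{theorem}

We prove this in Section~\ref{ssec:lists}.

\sketch Part (a) uses the extreme vertices of $\Opt_G$, as proposed in \cite{YKG}, on the grid from Theorem~\ref{thm:loss}. For part (b), we pick $m=\Theta(\log(1/\varepsilon))$ random sizes that sum to $1$. No other combination of them comes close to filling the server, and no option in $E$ matches many of them. To keep the Lipschitz constant fixed, almost all of the mass must lie elsewhere. We place it in a bump symmetric about $1/2$, and construct a weight function showing that this bump cannot make up for the missing option. \hfill$\square$

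\medskip
Part (b) is a bound on explicit lists. It does not cover Backfilling, and it is not a bound on running time: the $\K$-MW option can be found by the knapsack dynamic program without listing $\Opt_G$.

\begin{remark}[Nonpreemptive service]
Suppose that durations are $\mathrm{Exp}(1)$ and independent of requirements. A theorem of Chen, Grosof and Berg \cite{CGB}, restated as \cite[Lemma~5]{YKG}, gives a stable nonpreemptive Markovian Service Rate policy on $G$ whenever $(1+\eta)r$ lies in the convex hull of $\Opt_G$ for some $\eta>0$. Because $\Opt_G$ is closed under removing slots, this holds when $\rho_G<1$. For these durations, the stability guarantees of Theorems~\ref{thm:atomless}--\ref{thm:loss} therefore extend to that nonpreemptive family.
\end{remark}

\section{Proofs}\label{sec:proofs}

Section~\ref{ssec:stab} shows that $\rho_G<1$ makes $G$-MW stable. Section~\ref{ssec:round} bounds $\rho_G$ in terms of an arbitrary stable policy. Section~\ref{ssec:thm12} combines these to prove Theorems~\ref{thm:atomless} and~\ref{thm:general}. Sections~\ref{ssec:loss} and~\ref{ssec:lists} prove Theorems~\ref{thm:loss} and~\ref{thm:lists}.

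\subsection{Sufficient Stability Condition under General Durations}\label{ssec:stab}

\begin{lemma}\label{lem:stab}
If $\rho_G<1$, then $G$-MW is stable.
\end{lemma}

\begin{proof}
Ignore the types that have arrival rate zero. Each other type has an arrival rate $\lambda_g>0$ and a mean duration $m_g\in(0,\infty)$, with $r_g=\lambda_gm_g$. Let $B$ be the largest number of slots in an option. All constants below depend only on $G$, $\lambda$ and the law of $(V,D)$.

The state $X(t)$ lists the requirements and remaining durations of the jobs present, in arrival order. It is a strong Markov process. For a state $x$, let $|x|$ be the number of jobs plus their total remaining duration.

\emph{Step 1: a pathwise drift bound.}
Let $M$ be the chosen option and $s_g=\min(M_g,q_g)$. Maximality of $M$ and \eqref{eq:lp} give $\ip qr\le\rho_G\ip qM$. A single slot is an option, so $\ip qM\ge\|q\|_\infty$. Also $\ip q{M-s}\le\sum_gM_g^2\le B^2$, because only types with $q_g<M_g$ contribute. Hence
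\begin{equation}\label{eq:drift}
\ip q{r-s}\le-(1-\rho_G)\|q\|_\infty+B^2.
\end{equation}
Write $\|y\|=(\sum_gm_gy_g^2)^{1/2}$. Suppose that $h\ge1$, that $y(\cdot)$ is absolutely continuous on $[t_0,t_1]$, and that almost everywhere on this interval
\begin{equation}\label{eq:track}
m_gy_g'=r_g-s_g\ \text{ for all }g,\qquad\|y-q\|_\infty\le h.
\end{equation}
Then \eqref{eq:drift} gives
\[
\tfrac12\tfrac{d}{dt}\|y\|^2=\ip y{r-s}\le-(1-\rho_G)\|y\|_\infty+h\,(1+\|r\|_1+B+B^2).
\]
So there are constants $\kappa_0,\kappa_1>0$ such that $\|y\|$ decreases at rate at least $\kappa_0$ while $\|y\|\ge\kappa_1h$. Therefore
\begin{equation}\label{eq:decay}
\|y(t)\|\le\max\{\kappa_1h,\ \|y(t_0)\|-\kappa_0(t-t_0)\},\qquad t_0\le t\le t_1.
\end{equation}

\emph{Step 2: queue lengths track cumulative service.}
Start from a state $x$, take a real number $n\ge\max(|x|,1)$, and consider the interval $[0,Tn]$. The constant $T$ will be chosen in Step~3. Call the jobs of $x$ \emph{old} and later arrivals \emph{new}. Let $A_g(t)$ count the new type-$g$ arrivals by time $t$, and let $D_{g,1},D_{g,2},\dots$ be their durations. Define
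\[
\xi=1+\max_g\max\Big\{\sup_{t\le Tn}|A_g(t)-\lambda_gt|,\ \max_{0\le k\le A_g(Tn)}\Big|\sum_{j\le k}D_{g,j}-km_g\Big|\Big\}.
\]
The law of $\xi$ does not depend on $x$. For fixed $T$, the strong law gives $\xi/n\to0$ almost surely as $n\to\infty$. Moreover, $\xi/n$ is at most a constant times $1+n^{-1}\sum_g\sum_{j\le A_g(Tn)}(1+D_{g,j})$, which converges in $L^1$. By uniform integrability,
\begin{equation}\label{eq:xi}
\E\xi=o(n).
\end{equation}

Let $S_g(t)$ be the total service given to new type-$g$ jobs by time $t$, and set
\[
y_g(t)=\frac{r_gt-S_g(t)}{m_g}.
\]
Fix $t\le Tn$. Each type is served oldest first, so the new type-$g$ jobs that have received service are the first $k$ to arrive, for some $k\le A_g(t)$. At most $B$ of these are unfinished, since the unfinished ones were all in service when the $k$-th was. Each has duration at most $m_g+2\xi$. Hence
\[
|S_g(t)-km_g|\le\xi+B(m_g+2\xi).
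\]
The number of new type-$g$ jobs present lies between $A_g(t)-k$ and $A_g(t)-k+B$. Their total remaining duration is $\sum_{j\le A_g(t)}D_{g,j}-S_g(t)$. So there is a constant $\kappa_2\ge1$, independent of $T$, with the following property.
\begin{itemize}
\item[($*$)] For $t\le Tn$, the number of new type-$g$ jobs present is within $\kappa_2\xi$ of $y_g(t)$, and their total remaining duration is within $\kappa_2\xi$ of $m_gy_g(t)$.
\end{itemize}

\emph{Step 3: the state contracts.}
Suppose first that $\xi\le n$. Let $S^0_g(t)\le n$ be the service given to old type-$g$ jobs, and put $\hat y_g=y_g-S^0_g/m_g$. There are at most $n$ old jobs. By ($*$), the path $\hat y$ satisfies \eqref{eq:track} on $[0,Tn]$ with $h=(\kappa_2+1+1/\min_gm_g)n$. Since $\hat y(0)=0$, \eqref{eq:decay} gives $\|\hat y\|\le\kappa_1h$. Thus
\[
\|y(t)\|\le\kappa_3n\qquad(t\le Tn)
\]
for a constant $\kappa_3$ independent of $T$.

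Suppose an old type-$g$ job is still present at time $t\le Tn$. Up to time $t$, it was in service whenever a new type-$g$ job was. Its initial remaining duration was at most $n$, so $S_g(t)\le Bn$. Then
\[
r_gt=m_gy_g(t)+S_g(t)\le(\sqrt{m_g}\,\kappa_3+B)\,n.
\]
Now fix
\[
T_0=1+\max_g\frac{\sqrt{m_g}\,\kappa_3+B}{r_g},\qquad T=T_0+\frac{\kappa_3}{\kappa_0}.
\]
All old jobs have left by time $T_0n$. On $[T_0n,Tn]$ the path $y$ itself therefore satisfies \eqref{eq:track} with $h=\kappa_2\xi$. By \eqref{eq:decay}, $\|y(Tn)\|\le\kappa_1\kappa_2\xi$. By ($*$), $|X(Tn)|$ is at most a constant times $\xi$.

If instead $\xi>n$, we count all arrivals to get
\[
|X(Tn)|\le n+\sum_g\big[(1+m_g)(\lambda_gTn+\xi)+\xi\big],
\]
which is again at most a constant times $\xi$. By \eqref{eq:xi}, there is $b\ge1$ such that
\begin{equation}\label{eq:contract}
\E_x|X(Tn)|\le n/2\qquad\text{whenever }n\ge\max(|x|,b).
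\end{equation}

\emph{Step 4: the busy period has finite mean.}
Let $\tau$ be the first time the system is empty. Put $\sigma_0=0$, $n_k=\max(|X(\sigma_k)|,b)$ and $\sigma_{k+1}=\sigma_k+Tn_k$. The policy serves at least one job whenever one is present. So from a state with $|x|\le b$, the system empties within time $b\le Tb$ with probability at least $p=e^{-\lambda b}$.

Let $F_k=(|X(\sigma_k)|+b/p)\,\one\{\tau>\sigma_k\}$. Condition on the history at $\sigma_k$, on the event $\tau>\sigma_k$, and apply \eqref{eq:contract}. If $|X(\sigma_k)|>b$, the conditional mean of $F_{k+1}$ is at most $n_k/2+b/p$. Otherwise it is at most $b/2+(1-p)b/p$. In both cases it is at most $F_k-n_k/2$. Summing over $k$ gives
\[
\E_x\tau\le T\,\E_x\sum_{k\ge0}n_k\one\{\tau>\sigma_k\}\le2T(|x|+b/p).
\]
A busy period starts from a state with $|x|=1+D$, which has finite mean. The cycles between returns to the empty state are i.i.d., so $G$-MW is stable.
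\end{proof}

\subsection{Rounding a Stable Policy}\label{ssec:round}

A set of jobs \emph{survives} a grid $G$ if the list of their types is feasible.

\begin{lemma}\label{lem:round}
Consider a stable policy with empty probability $p_0$, and a sequence of grids $G^1,G^2,\dots$. Suppose that, almost surely, each set served by the policy survives $G^n$ for all sufficiently large $n$, where the threshold may depend on the set. Then $\limsup_n\rho_{G^n}\le1-p_0$.
\end{lemma}

\begin{proof}
Start empty and fix $t>0$. Let $J(s)$ be the set in service at time $s$. Let $Z(t)$ be the time spent empty in $[0,t]$, and let $Y(t)$ be the total remaining duration at time $t$.

Fix $n$. For nonzero $M\in\Opt_{G^n}$, let $t\beta_M$ be the expected time in $[0,t]$ during which the types of $J(s)$ form $M$. For $g\in G^n$, let $tb_g$ be the expectation of the sum of two quantities: the service given to type $g$ at times $s\le t$ when $J(s)$ does not survive $G^n$, and the remaining type-$g$ duration at time $t$.

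The expected type-$g$ work arriving by time $t$ is $tr_g$, and all of it is either served or remaining. Thus $r=\sum_M\beta_MM+b$. Covering $b$ by single-slot options in \eqref{eq:lp} gives
\[
\rho_{G^n}\le1-\frac{\E Z(t)}t+\frac{\E Y(t)}t+\frac1t\,\E\int_0^t|J(s)|\,\one\{J(s)\text{ does not survive }G^n\}\,ds.
\]
Since $\E\int_0^t|J(s)|\,ds\le\lambda t\,\E D<\infty$, the last term tends to $0$ as $n\to\infty$ by dominated convergence.

It remains to let $t\to\infty$. We have $\E Z(t)/t\to p_0$ by bounded convergence. Let $\sigma(t)$ be the last return to the empty state by time $t$, or $0$ if there is none. Stability gives $\sigma(t)/t\to1$ almost surely. As $Y(t)$ is at most the work arriving in $(\sigma(t),t]$, the strong law gives $Y(t)/t\to0$ almost surely. Also $Y(t)/t$ is at most $t^{-1}$ times the work arriving in $[0,t]$, which converges in $L^1$. Hence $\E Y(t)/t\to0$.
\end{proof}

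The next lemma shows that exact fits arise only from atoms.

\begin{lemma}\label{lem:ties}
Almost surely, the following holds for every resource $l$ and every finite set of arriving jobs. If their resource-$l$ requirements sum to exactly $1$, then each of these requirements is an atom of $V_l$.
\end{lemma}

\begin{proof}
Number the jobs in arrival order. Fix $l$, a finite set $J$ of job numbers, and $j\in J$. Given the requirements of the other jobs in $J$, the sum equals $1$ only if the requirement of job $j$ takes one specified value. If that value is not an atom, this has conditional probability zero by independence. There are only countably many triples $(l,J,j)$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:atomless} and~\ref{thm:general}: Throughput-Optimality}\label{ssec:thm12}

\begin{proof}[Proof of Theorem~\ref{thm:atomless}]
Suppose some policy is stable, and take any sequence of uniform grids with $\min_lK_l\to\infty$. By Lemma~\ref{lem:ties}, almost surely every served set $J$ uses strictly less than one unit of each resource. Rounding adds at most $|J|/K_l$ to its use of resource $l$, so $J$ survives all sufficiently late grids of the sequence. Lemma~\ref{lem:round} gives $\limsup\rho_\K\le1-p_0<1$. The sequence was arbitrary, so $\rho_\K<1$ whenever $\min_lK_l$ is large enough. Lemma~\ref{lem:stab} then gives stability.

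For the last claim, note that $\rho_\K/\rho\ge1$ does not depend on $\lambda$. Given $\eta\in(0,1)$, choose $\lambda$ so that $\rho=1-\eta$. Some grid has $\rho_G<1$, so some policy is stable by Lemma~\ref{lem:stab}. The first paragraph gives $\limsup\rho_\K/\rho\le1/(1-\eta)$. Let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(a) Every set served by $G$-MW survives $G$. If $G$-MW is stable, Lemma~\ref{lem:round} with $G^n=G$ gives $\rho_G<1$. Lemma~\ref{lem:stab} is the converse. It also shows that some policy is stable when $\rho<1$.

Now suppose some policy is stable. Enumerate the atoms of each $V_l$. Let $G^n_l$ consist of $1/n,2/n,\dots,1$ and the first $n$ atoms, or all of them if there are fewer. Consider a served set and a resource. If the set uses less than one unit of the resource, this remains true after rounding, for large $n$. If it uses exactly one unit, Lemma~\ref{lem:ties} shows that its requirements for that resource are atoms, and for large $n$ rounding leaves them unchanged. Lemma~\ref{lem:round} therefore gives $\rho\le1-p_0<1$.

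(b) Rounding to a uniform grid strictly increases an irrational requirement. So a rigid set survives no uniform grid, and $\K$-MW never serves one. This proves one direction.

Conversely, suppose a stable policy almost surely never serves a rigid set, and take $\K=n!\,\vec 1$. If a served set uses exactly one unit of a resource, its requirements for that resource are rational, and are unchanged by rounding for large $n$. Resources with slack are handled as in (a). Lemmas~\ref{lem:round} and~\ref{lem:stab} show that $\K$-MW is stable for large $n$.

Finally, under the stated condition on atoms, Lemma~\ref{lem:ties} shows that almost surely no set of arriving jobs is rigid.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loss}: The Load Added by Rounding}\label{ssec:loss}

A Borel function $w:(0,1]^d\to[0,1]$ is \emph{dual feasible} if its sum over every feasible list is at most $1$.

\begin{lemma}\label{lem:dual}
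If $w$ is dual feasible, then $\rho\ge\int w\,d\nu$. Moreover, $\rho$ is subadditive as a function of the work measure.
\end{lemma}

\begin{proof}
For a grid $G$, put $u_g=\sup_{I_g}w$. Filling each slot of an option with any point of its bucket gives a feasible list. So $u$ satisfies the dual constraints in \eqref{eq:lp}, and $\rho_G\ge\ip ur\ge\int w\,d\nu$.

Next let $G\subseteq G'$, and let $u'$ be an optimal dual solution on $G'$. Put $u_g=\max\{u'_{g'}:I_{g'}\subseteq I_g\}$. Every such $g'$ satisfies $g'\preceq g$, so $u$ satisfies the dual constraints on $G$. Its value is at least that of $u'$. Hence $\rho_{G'}\le\rho_G$. Each $\rho_G$ is subadditive in $\nu$ by \eqref{eq:lp}, and any two grids lie in a common grid. Subadditivity of $\rho$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Index the types by integer vectors $\vec 1\preceq i\preceq\K$, so that requirement $v$ has type $i(v)=(\lceil K_lv_l\rceil)_{l}$. Let $u$ be an optimal dual solution in \eqref{eq:lp}. Replace $u(i)$ by $\max_{\vec 1\preceq j\preceq i}u(j)$. This preserves the dual constraints, because shrinking slots preserves feasibility. We may thus assume that $u$ is nondecreasing. Set $u(i)=0$ if some coordinate of $i$ is $0$. Then $0\le u\le1$, and for nonnegative integer vectors $i^1,\dots,i^k$,
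\begin{equation}\label{eq:udual}
i^1+\dots+i^k\preceq\K\quad\Longrightarrow\quad u(i^1)+\dots+u(i^k)\le1.
\end{equation}

\emph{A dual feasible function.} Define
\[
w(v)=\begin{cases}u(i(v)),&v_1>1/2,\\ u(i(v)-\vec 1),&v_1\le1/2.\end{cases}
\]
Note that $i_l(v)-1<K_lv_l$. If a feasible list has no entry with $v_1>1/2$, its vectors $i(v)-\vec 1$ sum to at most $\K$. Otherwise it has exactly one such entry $v^*$. The sum of $i_l(v)-1$ over the other entries is then an integer not exceeding $K_l-K_lv^*_l$, so it is at most $K_l-i_l(v^*)$. In both cases \eqref{eq:udual} applies, and $w$ is dual feasible. By Lemma~\ref{lem:dual},
\begin{equation}\label{eq:Delta}
\rho_\K-\rho\le\int\Delta\,d\nu,\qquad\Delta(v)=\big[u(i(v))-u(i(v)-\vec 1)\big]\one\{v_1\le1/2\}\in[0,1].
\end{equation}

\emph{The integral of $\Delta$.} Let $P=\prod_{l\ge2}K_l$ and $Q=\prod_{l\ge2}(K_l-1)$, with $P=Q=1$ if $d=1$. For an integer $0\le a\le K_1$, let
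\[
H(a)=\sum_{\vec 1\preceq i\preceq\K,\ i_1\le a}\big[u(i)-u(i-\vec 1)\big].
\]
This sum telescopes along the direction $\vec 1$. What remains is the sum of $u(i)$ over those $i$ in the range for which $i_1=a$, or $i_l=K_l$ for some $l\ge2$. Exactly $a(P-Q)$ indices meet the second condition. Hence
\[
H(a)\le a(P-Q)+\sum_{j}u(a,j),
\]
where $j$ runs over the $Q$ elements of $\prod_{l\ge2}\{1,\dots,K_l-1\}$.

Take $a=\lfloor K_1/2\rfloor$ and $a'=\lceil K_1/2\rceil$. The map $j\mapsto j'=(K_l-j_l)_{l\ge2}$ is a bijection, and $(a,j)+(a',j')=\K$. So \eqref{eq:udual} gives $u(a,j)+u(a',j')\le1$, and
\[
H(a)+H(a')\le K_1(P-Q)+Q=K_1P\,\theta_\K.
\]
Each bucket has volume $1/(K_1P)$. The region $v_1\le1/2$ consists of the buckets with $i_1\le a$ and, if $K_1$ is odd, half of each bucket with $i_1=a'$. Therefore
\[
\int\Delta(v)\,dv=\frac{H(a)+H(a')}{2K_1P}\le\frac{\theta_\K}2.
\]

Choose $z\ge0$ and a set $A$ of volume $\theta_\K/2$ such that $\phi\ge z$ on $A$ and $\phi\le z$ off $A$. Since $0\le\Delta\le1$, we have $(\one_A-\Delta)(\phi-z)\ge0$ pointwise. Integrating gives
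\[
\nu(A)-\int\Delta\,d\nu\ge z\Big(\frac{\theta_\K}2-\int\Delta(v)\,dv\Big)\ge0.
\]
With \eqref{eq:Delta}, this proves \eqref{eq:loss}. The bound $L\theta_\K/2$ is immediate. The stability claim follows from $\theta_{K\vec 1}\le d/K$ and Lemma~\ref{lem:stab}.

\emph{Equality.} Let $\phi\equiv L$. Call $i$ a boundary type if $i_l=K_l$ for some $l$. These types carry work $L\theta_\K$ and can only be served alone. Serving each other type $i$ together with $\K-i$ gives a primal solution of value
\[
L\theta_\K+L(1-\theta_\K)/2=L(1+\theta_\K)/2.
\]
The dual solution equal to $1$ on boundary types and to $i_1/K_1$ elsewhere has the same value. So $\rho_\K=L(1+\theta_\K)/2$. Letting $\min_lK_l\to\infty$ gives $\rho\le L/2$, and $w(v)=v_1$ gives $\rho\ge L/2$. Hence $\rho_\K-\rho=L\theta_\K/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lists}: Size of Universal Efficient Sets}\label{ssec:lists}

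\begin{proof}[Proof of Theorem~\ref{thm:lists}(a)]
A $C$-Lipschitz density on $(0,1]^d$ is at most $F=1+C\sqrt d$. So is the density of $V_1$, and hence $\E V_1\ge1/(2F)$. From $\lambda\E V_1\le\rho<1$ we get $\lambda\le2F$ and $\phi\le2F^2$. By Theorem~\ref{thm:loss}, $\K$-MW with $\K=K\vec 1$ and $K=\lfloor dF^2/\varepsilon\rfloor+1$ stabilizes all of $\mathcal P(d,C,\varepsilon)$, under any tie-breaking rule.

Let $E$ be the set of extreme points of the convex hull of $\Opt_G$ on this grid. A linear function attains its maximum over $\Opt_G$ in $E$. So MaxWeight over $E$ is $\K$-MW with a particular tie-breaking rule.

We count $E$ by the argument of \cite{ES}. A sublist of an option has one of at most $(K+1)^d$ total sizes. If $M$ uses more than $d\log_2(K+1)$ distinct types, two different sublists $M',M''\preceq M$ have the same total. Then $M\pm(M'-M'')\in\Opt_G$, so $M$ is not extreme. An element of $E$ is thus specified by at most $d\log_2(K+1)$ pairs, each consisting of one of $K^d$ types and one of $K$ multiplicities. Hence
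\[
|E|\le(K+1)^{d(d+1)\log_2(K+1)}=\exp\big(O(\log^2(1/\varepsilon))\big).\qedhere
\]
\end{proof}

For part (b), let $m$ be a sufficiently large integer, and fix an efficient set $E$ on any grid with $|E|\le2^{m^2/4}$. Put
\[
\delta=8^{-m},\qquad h=\delta/m.
\]
The \emph{width} of a job or a slot is its first coordinate.

\begin{lemma}\label{lem:sizes}
There is $a\in\R^m$ with $\sum_ja_j=1$ and $|a_j-1/m|\le1/(4m^2)$ for all $j$, such that:
\begin{enumerate}
\item[(A)] $|\ip ka-1|>\delta$ for every $k\in\N^m\setminus\{\vec 1\}$ with $\|k\|_1\le m$;
\item[(B)] for each $M\in E$, fewer than $m/4$ of the numbers $a_1,\dots,a_{m-1}$ lie within $\delta$ of the width of a slot of $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $a_1,\dots,a_{m-1}$ independently and uniformly within distance $1/(4m^3)$ of $1/m$, and set $a_m=1-\sum_{j<m}a_j$. Then $|a_j-1/m|\le1/(4m^2)$ for all $j$, and so
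\begin{equation}\label{eq:big}
a_j-\delta\ge\frac1m-\frac1{2m^2}>\frac1{m+1}.
\end{equation}

Condition (A) holds for $k=0$. Any other $k$ in (A) is nonconstant, so
\[
\ip ka-1=\sum_{j<m}(k_j-k_m)a_j+k_m-1
\]
has a nonzero integer coefficient. It therefore lies in $[-\delta,\delta]$ with probability at most $4m^3\delta$. There are at most $\binom{2m}m\le4^m$ such vectors $k$, so (A) fails with probability at most $4m^32^{-m}$.

An option has at most $m$ slots of width greater than $1/(m+1)$. By \eqref{eq:big}, each $a_j$ with $j<m$ is within $\delta$ of a slot width of a given $M$ with probability at most $4m^4\delta\le4^{-m}$. These events are independent. So (B) fails with probability at most $|E|\,2^m(4^{-m})^{m/4}\le2^{m-m^2/4}$. For large $m$, the two failure probabilities sum to less than $1$.
\end{proof}

Fix such an $a$, and put $a^\pm=a\pm h\vec 1$. Note that $\ip{\vec 1}{a^-}=1-\delta$. For $k\in\N^m$,
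\begin{equation}\label{eq:gap}
\ip k{a^-}\le1\ \text{ and }\ k\ne\vec 1\quad\Longrightarrow\quad\ip k{a^+}\le1.
\end{equation}
Indeed, \eqref{eq:big} gives $\|k\|_1\le m$, so $\ip ka\le1+\delta$. Then (A) forces $\ip ka<1-\delta$, and $\ip k{a^+}\le\ip ka+\delta\le1$.

The requirements will lie in the boxes
\[
R_0=[2/5,3/5]\times(0,1/2]^{d-1},\qquad R_j=[a_j^-,a_j]\times(0,h]^{d-1}\quad(1\le j\le m).
\]
These boxes are disjoint: applying (A) to $k=\vec 1+e_i-e_j$, where $e_i$ is a unit vector, gives $|a_i-a_j|>\delta$ for $i\ne j$. Call jobs in $R_0$ \emph{large}, and jobs in $R_j$ \emph{small of kind $j$}.

For $0\le t\le1$, let
\[
U(t)=\max\{\ip k{a^+}:\ k\in\N^m,\ \ip k{a^-}\le t\}.
\]
Then $U(0)=0$, and $0\le U\le1$ on $[0,3/5]$ by \eqref{eq:gap}. Adding $k$ to a maximizer shows that
\begin{equation}\label{eq:super}
t+\ip k{a^-}\le t'\le1\quad\Longrightarrow\quad U(t)+\ip k{a^+}\le U(t').
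\end{equation}
Give a job with requirement $v$ the weight
\[
W(v)=\begin{cases}\tfrac12\big(1+U(v_1)-U(1-v_1)\big),&v\in R_0,\\ a_j^+,&v\in R_j,\ j\ge1.\end{cases}
\]
All weights lie in $[0,1]$.

\begin{lemma}\label{lem:weight}
Every set of large and small jobs that fits some $M\in E$ has total weight at most $1$.
\end{lemma}

\begin{proof}
Let $k\in\N^m$ count the small jobs of each kind, and let $S=\ip k{a^+}$ be their total weight. The set contains at most two large jobs.

Suppose it contains two, of widths $x$ and $y$. Then $x+y+\ip k{a^-}\le1$. By \eqref{eq:super}, $U(x)+S\le U(1-y)$ and $U(y)+S\le U(1-x)$. The total weight is
\[
1+\tfrac12\big(U(x)+S-U(1-y)\big)+\tfrac12\big(U(y)+S-U(1-x)\big)\le1.
\]

Otherwise let $x$ be the width of the large job, with $x=0$ if there is none. We claim that
\begin{equation}\label{eq:claim}
U(x)+S\le1.
\end{equation}
Let $k'$ attain $U(x)$. Then $\ip{k+k'}{a^-}\le1$, so \eqref{eq:claim} follows from \eqref{eq:gap} unless $k+k'=\vec 1$.

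Suppose $k+k'=\vec 1$, so that $k\in\{0,1\}^m$. For each $j$ with $k_j=1$, let $s_j\ge a_j^-$ be the width of the slot holding the job of kind $j$. Then
\[
\sum_{j:k_j=1}(s_j-a_j^-)\le1-x-\ip k{a^-}\le1-\ip{k+k'}{a^-}=\delta.
\]
So $|s_j-a_j|\le\delta$ whenever $k_j=1$. On the other hand,
\[
\ip k{a^-}=1-\delta-\ip{k'}{a^-}\ge1-\delta-x\ge2/5-\delta.
\]
Since $a_j\le1/m+1/(4m^2)$, this gives $\|k\|_1\ge m/4+1$ for large $m$. That contradicts (B), and \eqref{eq:claim} is proved.

If there is no large job, \eqref{eq:claim} is the desired bound. If there is one, then $S\le U(1-x)$ by the definition of $U$, and the total weight is
\[
\tfrac12\big(1+U(x)+S\big)+\tfrac12\big(S-U(1-x)\big)\le1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lists}(b)]
Take $m=\lfloor\log_2(1/\varepsilon)/(4d+8)\rfloor$. For small $\varepsilon$ and a suitable $c=c(d)>0$, the hypothesis gives $|E|\le2^{m^2/4}$, so the construction above applies.

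\emph{The density.} The function $\psi(v)=\prod_l4\max\{0,\min(v_l,1-v_l)\}$ is a Lipschitz density on $\R^d$, supported on the unit cube. For $0\le j\le m$, let $f_j$ be the density obtained by rescaling $\psi$ affinely to the box $R_j$. Put
\[
p=h^{d+1},\qquad f=(1-p)f_0+\frac pm\sum_{j=1}^mf_j.
\]
For $j\ge1$ we have $\mathrm{Lip}(f_j)=h^{-d-1}\mathrm{Lip}(\psi)$. So $f$ has Lipschitz constant at most $C^*(d):=\mathrm{Lip}(f_0)+\mathrm{Lip}(\psi)$, which depends only on $d$.

\emph{The load.} We show that $\rho\le\lambda\gamma$, where $\gamma=(1-p)/2+p/m$. By Lemma~\ref{lem:dual}, we may treat the small and large jobs separately.

For the small jobs, use $G_1=\{a_1,\dots,a_m,1\}$ and $G_l=\{h,1\}$ for $l\ge2$. One slot for each kind forms an option, since $\sum_ja_j=1$ and $mh\le1$. Their load is therefore at most $\lambda p/m$.

For the large jobs, use $G_1=\{1/n,\dots,1\}$ with $n\ge3$, and $G_l=\{1/2,1\}$ for $l\ge2$. Let $\pi_i$ be the $f_0$-mass of widths in $((i-1)/n,i/n]$. Then $\pi_n=0$, and symmetry and Lipschitz continuity give $\pi_{n-i}=\pi_{i+1}=\pi_i+O(n^{-2})$. For each $1\le i<n$, assign mass $\frac12\max(\pi_i,\pi_{n-i})$ to the two-slot option with widths $i/n$ and $(n-i)/n$ and all other coordinates $1/2$. This covers every $\pi_i$, with total mass $1/2+O(1/n)$. Letting $n\to\infty$, the large jobs have load at most $\lambda(1-p)/2$.

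Now set $\lambda=1/(\gamma+ph/2)$. Since $\gamma+ph/2\le1$ and $h\ge2\cdot16^{-m}$,
\[
1-\rho\ge\frac{ph/2}{\gamma+ph/2}\ge\frac{h^{d+2}}2\ge16^{-m(d+2)}\ge\varepsilon.
\]
So this system belongs to $\mathcal P(d,C,\varepsilon)$.

\emph{Instability.} The density $f_0$ is invariant under $v_1\mapsto1-v_1$, so $\int Wf_0=1/2$. Hence
\[
\E W(V)=\frac{1-p}2+\frac pm\sum_{j=1}^m(a_j+h)=\gamma+ph.
\]
Weight each job's remaining duration by $W$. Weighted work arrives at long-run rate $\lambda(\gamma+ph)>1$. By Lemma~\ref{lem:weight}, a policy confined to $E$ removes it at rate at most $1$. The weighted work therefore tends to infinity almost surely, and the policy is unstable.
\end{proof}

\section{Examples}\label{sec:examples}

In these examples, $D$ is independent of $V$ and has mean $1$.

\subsection{Uniformly Distributed Resource Requirement}

Let $V$ be uniform on $(0,1]^d$. Then $\rho=\lambda/2$. By Theorems~\ref{thm:general} and~\ref{thm:loss}, $\K$-MW is stable if and only if $\rho(1+\theta_\K)<1$. Table~\ref{tab:unif} lists the resulting thresholds.

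\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
$d$ & $\rho$ & Sufficient $K$ in \cite[Thm.~5]{YKG} & Smallest stable $K$\\
\midrule
2 & 0.90 & 37 & 18\\
2 & 0.99 & 397 & 198\\
3 & 0.90 & 55 & 26\\
3 & 0.99 & 595 & 296\\
\bottomrule
\end{tabular}
\caption{Buckets per resource for uniform requirements, with $\K=K\vec 1$.}
\label{tab:unif}
\end{table}

Nonuniform grids do not improve the order here. Let $G_1=\{z_1<\dots<z_K\}$ and $z_0=0$. The dual solution $u_g=g_1$ gives
\[
\rho_G\ge\lambda\sum_kz_k(z_k-z_{k-1})=\frac\lambda2\Big(1+\sum_k(z_k-z_{k-1})^2\Big)\ge\rho\Big(1+\frac1K\Big).
\]

\subsection{Singular Resource Requirement}

Let $V=(Z,1-Z)$ with $Z$ uniform on $(0,1)$. There is no density, but Theorem~\ref{thm:atomless} applies. Pairing each requirement $v$ with $\vec 1-v$ suggests a load of $\lambda/2$. However, by Lemma~\ref{lem:ties}, almost surely no two arriving jobs fit together, so $\rho=\lambda$. For singular distributions, a perfect pairing of the distribution need not be available to any policy. This is why Lemma~\ref{lem:round} works with the sets that a policy actually serves.

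\subsection{Irrational Atoms}

This example is in the spirit of \cite[Proposition~2]{PG}. Let $d=1$, fix an irrational $a\in(1/3,1/2)$, and let $V$ equal $a$ or $1-a$ with equal probability. The grid $\{a,1-a,1\}$ attains $\rho=\lambda/2$. The pair $\{a,1-a\}$ is rigid, so on a uniform grid the larger jobs are served alone and the smaller jobs at most two at a time. Hence $\rho_K\ge3\lambda/4$ for every $K$. For $4/3\le\lambda<2$, the system can be stabilized, but no $K$-MW policy is stable.

\section{Conclusion}

The $\K$-MW family is throughput-optimal for all workloads with atomless requirement marginals and finite mean duration. With atoms, rigid sets are its only obstruction, and nonuniform grids remove it. For bounded work densities, the uniform distribution is the exact worst case for rounding. In the Lipschitz setting of Theorem~\ref{thm:lists}, a universal efficient set has quasi-polynomial size and cannot be made polynomial.

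We have not analyzed MaxWeight with a grid that changes with the queue length, a direction proposed in \cite{YKG}. It would also be useful to know whether Backfilling lets a polynomial-size efficient set escape the lower bound of Theorem~\ref{thm:lists}, and to find the best constant in that theorem's exponent.

\end{document}
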